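# A Minimax Scaling Law for Domain Randomization: What Is an Asset Library Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulator makes labeled images by combining shapes, textures, lights and other assets from finite libraries. It combines them independently, although they are correlated in real scenes. We determine what such data are worth for binary classification with noiseless labels from a class of VC dimension $V$. Suppose that a scene has $k$ factors, $2\le k\le V$, that each library holds $m$ i.i.d. assets, and that $n$ combinations are rendered uniformly at random. If a one-factor measure of the domain shift is at most $B\ge2$, the minimax error on real scenes is
$$\min\{1,\ B(V/n)^{1/k}+BV/m\}$$
up to logarithmic factors. Every model in the class that fits the rendered images attains this rate, without knowing the real distribution. When the density ratio lies in a known family that is simple along each factor, we show that $V$ in the second term can be replaced by the sum of the one-factor VC dimensions, and that this is optimal up to logarithms. This refinement uses a new learner: for some classes, a model with zero error on all combinations is worse by a factor of nearly $k$.

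## 1 Introduction

Rendered images come with free labels, so they are widely used to pre-train vision models. The usual recipe is domain randomization (Tobin et al., 2017). For each image, the simulator draws an object, a background, a light and a camera independently.

Mikami et al. (2021) measured how real performance depends on the number $n$ of such images. Their experiments follow the law $Dn^{-\alpha}+C$, where $\alpha$ is called the *pre-training rate* and $C$ the *transfer gap*. Richer randomization lowered $\alpha$ and usually lowered $C$. Their theory, however, gives synthetic and real inputs the same distribution. It does not say how the construction of the simulator determines either parameter.

Two features of that construction stand out. The libraries are finite: their experiments reach a million images with about 170 object models. The factors are also combined independently, so a combination that is common in reality may be exponentially rare in simulation. What do these two features cost?

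We answer this question for noiseless binary classification with a well-specified model. Take $k$ factors, $m$ assets per factor, VC dimension $V\ge k$, and a shift of size at most $B\ge 2$ in each single factor. Under uniform rendering, and up to logarithms and truncation at one,
$$\text{minimax test error}\ \simeq\ \underbrace{BV^{1/k}}_{D}\ n^{-1/k}\ +\ \underbrace{BV/m}_{C}.\tag{1}$$
The joint density ratio can be $B^k$ or larger. The required number of images grows exponentially in $k$, but the required number of assets does not.

We prove three results.

- **The law.** We establish (1) with upper and lower bounds that match up to logarithms, also in the presence of real labeled data. The upper bound holds for every model that fits its training data.
- **An additive transfer gap.** We construct a learner whose gap is a sum of one-factor terms, however the factors interact in the label. It needs a known family, simple along each factor, that contains the density ratio.
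- **A separation.** Fitting the data guarantees a gap at most quadratic in $k$ at fixed one-factor dimension. For some classes, nearly quadratic growth occurs even without domain shift.

## 2 Related Work

**Scaling laws for synthetic data.** Besides Mikami et al. (2021), recent work derives two-source laws for linear regression (Li and Zou, 2026; Shabanzadeh et al., 2026). These laws concern independent samples. In our setting the images share assets, and this dependence creates the gap.

**Covariate shift.** Standard bounds use the joint density ratio or its moments (Cortes et al., 2010; Odunlami et al., 2026), or a transfer exponent (Hanneke and Kpotufe, 2019). Our shift condition implies a transfer exponent of at most $k$. Using only that fact would give a gap of order $m^{-1/k}$, whereas (1) has $m^{-1}$.

**Learning on product spaces.** The VC dimension along axis-parallel lines appears in Livni and Mansour (2019) and characterizes high-arity PAC learning (Coregliano and Malliaris, 2024). The closest work is Holzman et al. (2026). For product distributions and line dimension $d$, they record the bound $O(k^2d/\epsilon^2)$ for uniform estimation of probabilities. They handle dependent factors through a global modulus of absolute continuity, with bounds exponential in $k$. Their modulus for mixtures of products already has the exponent $k$. They ask for the optimal dependence on $k$. We study prediction rather than uniform estimation, and show that linear dependence is optimal there under product distributions and a range of dependent ones.

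Recombination also appears in incomplete U-statistics (Clémençon et al., 2016) and product-form importance sampling (Kuntz et al., 2022).

**Techniques.** We use rejection-sampling couplings as in smoothed analysis (Haghtalab et al., 2021) and offset symmetrization (Liang et al., 2015). Our learner combines the unit-gain property of LMS-type filters (Hassibi et al., 1996; Kivinen et al., 2006) with specialist experts (Freund et al., 1997). The separation is inspired by the random DNF of Talagrand (1996).

## 3 Scaling Laws for Images and Assets

A scene is a tuple $z=(z_1,\dots,z_k)$. A hypothesis is a binary function of the scene, for example a network applied to the rendered image. Library $j$ consists of $m_j$ independent draws from a distribution $P_j$. Real scenes follow an unknown distribution $Q$, and both domains have the same labeling function.

We measure the shift in factor $j$ by
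$$B_j=\sum_{z_{-j}}\ \sup_{z_j}\frac{Q(z)}{P_j(z_j)},\tag{2}$$
where $z_{-j}$ denotes the other factors. When $P_j$ is the real marginal, $\ln B_j$ is the maximal leakage from $z_j$ to $z_{-j}$ (Issa et al., 2020). Two cases follow directly from (2).

- If $Q(z_j\mid z_{-j})\le BP_j(z_j)$ everywhere, then $B_j\le B$.
- If $Q$ is a mixture of $R$ product distributions and has marginals $P_j$, then $B_j\le R$.

### 3.1 Induction of the law from two examples

*A rare combination.* Let reality put mass $\epsilon$ on a box whose $k$ sides each have synthetic probability $\epsilon/B$. This costs about $B$ in (2). The simulator enters the box with probability $(\epsilon/B)^k$. Learning $V$ labels inside it therefore needs $n\gtrsim V(B/\epsilon)^k$.

*Rare assets.* Let one factor have $V$ values, each of real probability $\epsilon/V$ and synthetic probability $\epsilon/(BV)$. Unless $m\gtrsim BV/\epsilon$, most of them are absent from the library, and further rendering cannot help.

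These examples give the two terms of (1). We show that no distribution is substantially harder.

### 3.2 Theoretical deduction of the law

Formal statements and proofs are in Appendix A.

**Theorem 1 (Informal).** *Let $V\ge k\ge2$ and $B\ge2$. Suppose that the labels come from a class of VC dimension at most $V$ and that every $B_j\le B$. The learner has $m$ assets per factor, $n$ uniformly rendered images and $s$ real labeled images. Up to logarithmic factors, the minimax error for the worst such class is*
$$\min\Big\{1,\ \frac Vs,\ B\Big(\frac Vn\Big)^{1/k}+\frac{BV}m\Big\}.$$
*Every hypothesis in the class that fits all the labeled data attains this rate.*

The proof finds about $m/B$ independent real scenes inside the grid of asset combinations. The learner does not know where they are. However, they are well spread over the grid, so a hypothesis with small error on the grid labels most of them correctly.

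### 3.3 Insights and practical values

**Recombination changes the exponent.** If each asset is used in only one image, the rare-combination example gives error of order $B(V/m)^{1/k}$. With full recombination the error is $BV/m$, up to logarithms. In the minimax sense, $m$ assets per factor are worth about $m/B$ real labeled images.

**Rendering saturates.** The two terms of (1) meet at $n\approx V(m/V)^k$, whatever the value of $B$. Beyond this point, more images no longer improve the order of the worst-case error.

**Richer libraries trade rate for gap.** Suppose that only $\ell\ge2$ libraries are large. Theorem 3(ii) then gives an upper bound with the faster rate $1/\ell$, while the small libraries enlarge its gap term. This agrees in direction with the observations of Mikami et al. (2021).

## 4 The Transfer Gap, Factor by Factor

A *$j$-line* is a set of scenes in which only factor $j$ varies. Let $d_j$ bound the VC dimension of the class on every $j$-line. These *line dimensions* can be far smaller than $V$. For example, convex sets have $d_j=2$ and $V=\infty$.

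**Theorem 2 (Informal).** *Suppose that all $m^k$ combinations are rendered, that there are no real data, and that $d_j\le d$ and $B_j\le B$. The following hold up to logarithmic factors.*

- *(a) Every hypothesis in the class that fits the data has expected error $O(k^2Bd/m)$.*
- *(b) Suppose that the density ratio belongs to a known family whose superlevel sets have VC dimension $O(d)$ on every line. An explicit learner then has expected error $O(kBd/m)$. For $B\ge2$ this is minimax optimal.*
- *(c) For large $k$ and $k^3\log^2m\lesssim d\le m/k^2$, there is a problem without domain shift in which, with high probability, some hypothesis fits the data and has error $\Omega(k^2d/m)$.*

The condition in (b) holds when the density ratio is known. It also holds when the log-ratio is an unknown multi-affine function of $O(d)$ known features per factor.

### 4.1 One-factor errors can be made to add

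Our learner extends the labels to new values of factor 1, then to new values of factor 2, and so on. The errors of one stage are label noise for the next. If each stage amplified noise by a constant factor, the final error would be exponential in $k$. We use a filter whose squared error is at most that of its input plus a complexity term. The resulting gap is of order $\sum_jB_jd_j/m_j$, up to logarithms.

### 4.2 Fitting every combination can be suboptimal

In (c), the error set of a hypothesis becomes slightly thinner each time a new asset is replaced by a library asset. Each of these dependencies is weak enough to have small line dimension. Together they make the set so sparse on the grid that it can be removed from the grid entirely. At $m=k^2d$, this hypothesis has error $\Omega(1/\log^2k)$, while our learner has error $O(\log k/k)$.

## 5 Conclusion and Discussion

Finite libraries and independent recombination suffice to produce a power law with a floor, even when the renderer and its labels are perfect. The number of factors determines the worst-case rate, and the library size determines the floor.

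### 5.1 Lessons for synthetic data design

The number of assets should be reported together with the number of images, because the two control different terms. If an asset of factor $j$ costs $c_j$, the sum $\sum_jB_jd_j/m_j$ is minimized under a fixed budget by $m_j\propto\sqrt{B_jd_j/c_j}$.

### 5.2 Limitations of this study

- Labels are binary, noiseless and shared by both domains. Rendering artifacts, changes of task and optimization are not modeled.
- The lower bounds are minimax, and their instances depend on the sample sizes. A particular problem may have a faster curve. The lower bound in $n$ assumes uniform rendering.
- The additive learner needs the factors of the test scene and is not computationally efficient.
- For an unrestricted unknown density ratio, Theorem 1 is tight up to logarithms. In terms of line dimension, we only place the gap between $kBd/m$ and $k^2Bd/m$.

# Appendix

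## A Details of Theoretical Analysis

### A.1 Problem setting

Let $k\ge2$, and let $Z=Z_1\times\dots\times Z_k$ be a product of countable sets. Each $P_j$ has full support on $Z_j$. Put $P=\bigotimes_jP_j$ and $w=Q/P$. We write $\mu g$ for the integral of $g$ under $\mu$. With $g_j(z)=\sup_{z_j}w(z)$, definition (2) reads $B_j=Pg_j\ge1$. We assume $B_j<\infty$.

The class $H\subseteq\{0,1\}^Z$ has VC dimension at most $V\ge1$ and line dimensions at most $d_j\ge1$. The target $f$ belongs to $H$. The error of a predictor is $L(h)=Q|h-f|$.

The libraries are independent. An index vector $u\in\prod_j[m_j]$ selects a scene $z(u)$, and these scenes form the *grid*. Let $\hat P_j$ be the empirical measure of library $j$, and put $\hat P=\bigotimes_j\hat P_j$.

The learner receives the libraries, $n\ge1$ independent uniform index vectors with their labels, and $s\ge0$ independent labeled scenes from $Q$. It is *consistent* if it returns some $\hat h\in H$ that fits the rendered labels. Under *full rendering* it receives every label on the grid. Expectations are over all data and all randomization.

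Put $\psi_d(N)=\ln\sum_{i\le d}\binom Ni$. By Sauer's lemma, a class of VC dimension at most $d$ has at most $e^{\psi_d(N)}$ patterns on $N$ points. We have $\psi_d(N)\le d\ln(N+1)$, and $\psi_d(N)\le d\ln(eN/d)$ for $N\ge d$. For $J\subseteq[k]$ with $|J|\ge2$, define
$$\eta=\frac{5\psi_V(2n)}{n+1},\qquad \Delta_J=\Big(\eta\prod_{j\in J}B_j\prod_{j\notin J}m_j\Big)^{1/|J|}.$$

### A.2 Generalization bounds

**Theorem 3 (Consistent learners).** *Every consistent learner satisfies the following.*

*(i) If $m_j=m\ge2$ and $B_j\le B$ for all $j$, then*
$$EL(\hat h)\le32B\eta^{1/k}+36B(V+k)\frac{\ln m}m.$$

*(ii) For every $J\subseteq[k]$ with $|J|\ge2$,*
$$EL(\hat h)\le3\Delta_J+7\Big(\sum_j\sqrt{B_j\psi_{d_j}(2m_j)/m_j}\Big)^2.$$

*(iii) If $\hat h$ also fits $s\ge1$ real labels, then $EL(\hat h)\le9\psi_V(2s)/(4s)$.*

**Theorem 4 (Additive gap).** *Let $\mathcal W$ be a family of nonnegative functions that contains $w$. Suppose that the sets $\{w'>\theta\}$, with $w'\in\mathcal W$ and $\theta\ge0$, have VC dimension at most $r_j$ on every $j$-line. There is a randomized learner, depending only on $H$ and $\mathcal W$ and using no real data, such that*
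$$EL(\hat h)\le16\Delta_{[k]}+2\sum_jB_j\,\frac{\psi_{d_j}(m_j+1)+\psi_{r_j}(m_j+1)}{m_j+1}.$$
*Its output need not belong to $H$.*

Under full rendering, Theorems 3(ii) and 4 hold without the $\Delta$ term, and $V$ may be infinite.

**Theorem 5 (Lower bounds).** *Let $B\ge2$, let $V,d$ be positive integers, and let $m_j=m$. In each case below, there are $P,Q$ with all $B_j\le B$ and a class $H$ with VC dimension at most $V$ and line dimensions at most $d$. Every learner, even one that knows $P$ and $Q$, has the stated error for some $f\in H$.*

*(i) If $V\le d^k$, then $EL(\hat h)\ge\frac1{36}\min\{1,\ V/s,\ B(V/n)^{1/k}\}$.*

*(ii) If $\ell\in[k]$ and $\ell d\le V\le\ell d^\ell$, then $EL(\hat h)\ge\frac1{128}\min\{1,\ V/s,\ \ell Bd/m\}$, even under full rendering.*

**Theorem 6 (Separation).** *Let $k\ge120$ and $d\ge1$, and suppose that $1000k^3\ln^2m\le d\le m/k^2$. There is a class $H$ with line dimensions at most $d$ that contains $f=0$ and has the following property for uniform $P=Q$. With probability at least $1-2/m$ over libraries of size $m$, some $h\in H$ vanishes on the grid and satisfies*
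$$L(h)\ge10^{-6}\,\frac{k^2d}{m\ln^2k}.$$

Theorem 1 follows from Theorem 3(i) and (iii), together with Theorem 5 for $d=V$ and $\ell=1$. Theorem 2 follows from Theorems 3(ii), 4 and 6, together with Theorem 5(ii) for $\ell=k$ and $V=kd$. When $kd\le V\le d^k$ and $r_j\le d$, Theorem 5 matches both terms of Theorem 4 up to logarithms.

### A.3 Two lemmas

Let $\Xi=\{|h-f|:h\in H\}$ and $\hat\xi=|\hat h-f|$. The class $\Xi$ contains $0$ and has as many patterns as $H$ on every set.

**Lemma 7.** *Let $\mathcal G$ be a binary class of VC dimension at most $d$. Let $v$ be a function with $0\le v\le b$, and let $0<\tau\le1$. If $\hat\mu$ is the empirical measure of $N$ independent draws from $\mu$, then*
$$E\sup_{\xi\in\mathcal G}\big[\mu(v\xi)-(1+\tau)\hat\mu(v\xi)\big]\le\frac{9b\,\psi_d(2N)}{4\tau N}.$$

*Proof.* We may assume $b>0$. Let $y_i$ and $y_i'$ be the values of $v\xi$ on the sample and on an independent copy. By symmetrization with independent signs $\sigma_i$, the left side is at most $N^{-1}E\sup_\xi X_\xi$, where
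$$X_\xi=\sum_i\Big[(1+\tfrac\tau2)\sigma_i(y_i'-y_i)-\tfrac\tau2(y_i'+y_i)\Big].$$
We have $(y_i'-y_i)^2\le b(y_i'+y_i)$. Hence $E_\sigma e^{\lambda X_\xi}\le1$ for $\lambda=\tau/(b(1+\tau/2)^2)$. There are at most $e^{\psi_d(2N)}$ patterns, so $E_\sigma\sup_\xi X_\xi\le\psi_d(2N)/\lambda$. ∎

Taking $v=1$ and $\tau=1$ proves Theorem 3(iii).

**Lemma 8.** *(a) Every $S\subseteq Z$ satisfies $Q(S)\le\big(P(S)\prod_jB_j\big)^{1/k}$.*

*(b) Suppose that $\hat h\in H$ fits $n'$ uniform renders, where $0\le n'\le n$. Put $\kappa=(n+1)/(n'+1)$. Then*
$$E[\hat P\hat\xi\mid\text{libraries}]\le\kappa\eta,\qquad E\hat P(w\hat\xi)\le\kappa^{1/|J|}\Delta_J.$$

*Proof.* We use the functional Loomis–Whitney inequality (Loomis and Whitney, 1949; Finner, 1992). Let $\mu$ be a product probability measure on $\ell\ge2$ coordinates, and let $g_j\ge0$ be independent of coordinate $j$. The inequality states that
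$$\mu\Big(\prod_jg_j^{1/(\ell-1)}\Big)\le\prod_j(\mu g_j)^{1/(\ell-1)}.$$
Apply it to the $\ell=|J|$ coordinates in $J$, with the others fixed. Since $w^\ell\le\prod_{j\in J}g_j$, it bounds $\mu(w^{\ell/(\ell-1)})$. For binary $\xi$, Hölder's inequality then gives
$$\mu(w\xi)\le(\mu\xi)^{1/\ell}\prod_{j\in J}(\mu g_j)^{1/\ell}.\tag{3}$$
Part (a) is the case $J=[k]$, $\mu=P$.

Given the libraries, the renders are independent draws from $\hat P$. Lemma 7 gives the first claim of (b) for $n'\ge1$. For $n'=0$, the claim holds because $\kappa\eta\ge1$.

Now use (3) with $\mu=\bigotimes_{j\in J}\hat P_j$, fixing the other coordinates at library assets. In this case $\mu\hat\xi\le(\hat P\hat\xi)\prod_{j\notin J}m_j$. Averaging over the fixed coordinates with Hölder's inequality gives
$$\hat P(w\hat\xi)\le\Big(\hat P\hat\xi\prod_{j\notin J}m_j\Big)^{1/\ell}\prod_{j\in J}(\hat Pg_j)^{1/\ell}.$$
Apply Jensen's inequality given the libraries. Then apply Hölder's inequality over the libraries, using $E\hat Pg_j=B_j$. ∎

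### A.4 Proof of Theorem 3(i)

The bound exceeds one if $m<8B$, so assume $m\ge8B$. Put
$$T=\Big\lfloor\frac m{8B}\Big\rfloor,\qquad M_0=\frac m{16\ln m}\le\frac m8.$$
For a prefix $z_{<j}$ of positive $Q$-probability, define
$$\rho(a\mid z_{<j})=\frac{Q(z_j=a\mid z_{<j})}{P_j(a)},\qquad M(z_{<j})=\sup_a\rho(a\mid z_{<j}).$$
Then $\prod_j\rho(z_j\mid z_{<j})=w(z)$. Moving the supremum inside the sum over $z_{>j}$ gives
$$E_QM(z_{<j})=\sum_{z_{<j}}\sup_a\sum_{z_{>j}}\frac{Q(z_{<j},a,z_{>j})}{P_j(a)}\le B.\tag{4}$$

**Step 1: real scenes inside the grid.** Shuffle each library, independently of the learner, and append an infinite i.i.d. sequence from $P_j$. A sampler builds scenes $x^1,\dots,x^T$ in turn, one coordinate at a time. At coordinate $j$, it computes $\rho$ and $M$ from the current prefix.

- If $M>M_0$, it draws the coordinate directly from its conditional law under $Q$.
- Otherwise it reads the unread assets of list $j$ in order. It accepts each with probability $\rho/M$ and stops at the first acceptance.

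Given the sampler's past, the unread assets are i.i.d. from $P_j$. Hence the scenes $x^i$ are i.i.d. from $Q$. The numbers $G_{ij}$ of assets read from list $j$ for scene $i$ are also i.i.d. in $i$.

At each step, let $\Sigma$ be the sum of $\rho$ over the unread assets of the original library. Call the step *regular* if $M\le M_0$, $\Sigma\ge m/4$, and the accepted asset belongs to the original library. Call $x^i$ regular if all its steps are. If $x^i$ is not regular, one of the following events occurs.

1. One of its steps has $M>M_0$. By (4), this has probability at most $16kB\ln m/m$.
2. More than $m/2$ assets are read from some list in total. A geometric variable $G$ of mean $M$ satisfies $Ee^{\lambda G}\le(1-M\lambda)^{-1}\le1+2M\lambda$ when $M\lambda\le1/2$. With $\lambda=1/(2M_0)$, (4) gives $Ee^{\lambda G_{ij}}\le1+B/M_0$. The event therefore has probability at most $k\exp((TB-m/4)/M_0)\le k/m^2$.
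3. One of its steps has $M\le M_0$ and at least $m/2$ unread original assets, but $\Sigma<m/4$. Here $\Sigma/M$ is a sum of independent $[0,1]$ variables with total mean at least $m/(2M)$. Chernoff's bound gives probability at most $ke^{-m/(16M_0)}=k/m$.

Thus, for each $i$,
$$\Pr(x^i\text{ is not regular})\le18kB\ln m/m.\tag{5}$$

**Step 2: these scenes are spread over the grid.** Now condition on the libraries and on $\hat h$. Given also the sampler's past, the unread original assets are in uniformly random order.

Consider a step with $M\le M_0$ and $\Sigma\ge m/4$, and toss all its acceptance coins in advance. Fix an unread original asset $a$. Let $Y$ count the other unread original assets whose coins accept. Then $a$ is selected with probability $(\rho(a)/M)\,E[1/(1+Y)]$. Moreover,
$$E\frac1{1+Y}=\int_0^1E(1-t)^Y\,dt\le\int_0^1e^{-tEY}dt\le\frac M{\Sigma-M}.$$
The selection probability is therefore at most $8\rho(a)/m$. Multiplying over the $k$ steps, we obtain for every index vector $u$
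$$\Pr(x^i\text{ is regular and uses the assets }u\mid\text{libraries},\hat h)\le8^kw(z(u))/m^k.\tag{6}$$

**Step 3: truncation.** Put $\epsilon=8B\eta^{1/k}$ and $W=B^k/\epsilon^{k-1}$. Let $q=Q(w>W)$. Since $P(w>W)\le q/W$, Lemma 8(a) gives $q\le B(q/W)^{1/k}$, and hence $q\le\epsilon$. By (5), (6) and Lemma 8(b),
$$E\hat\xi(x^i)\le\frac{18kB\ln m}m+\epsilon+8^kW\eta=\frac{18kB\ln m}m+2\epsilon.$$

Lemma 7 is uniform over $\Xi$, so it applies to $x^1,\dots,x^T$ although $\hat\xi$ depends on them. It gives
$$EL(\hat h)\le\frac2T\sum_iE\hat\xi(x^i)+\frac{9\psi_V(2T)}{4T}.$$
The claim follows from $T\ge m/(16B)$ and $\psi_V(2T)\le V\ln m$. ∎

### A.5 Proof of Theorem 3(ii)

We replace one empirical marginal at a time. Let
$$\mu_j=P_1\otimes\dots\otimes P_j\otimes\hat P_{j+1}\otimes\dots\otimes\hat P_k.$$
The measures $\mu_j$ and $\mu_{j-1}$ have the same marginal $\nu_j$ on $z_{-j}$. This marginal is independent of library $j$, and $E\nu_jg_j=B_j$.

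Put $\epsilon_j=B_j\psi_{d_j}(2m_j)/m_j$ and $\tau_j=\sqrt{\epsilon_j}/\sum_i\sqrt{\epsilon_i}$. Define
$$R_j=\int\sup_{\xi\in\Xi}\big[P_j(w\xi)-(1+\tau_j)\hat P_j(w\xi)\big]\,d\nu_j\ \ge0,$$
where the inner integrals are over $z_j$. Lemma 7 on each $j$-line, with $b=g_j$, gives $ER_j\le9\epsilon_j/(4\tau_j)$.

For every $\xi\in\Xi$ we have $\mu_j(w\xi)\le(1+\tau_j)\mu_{j-1}(w\xi)+R_j$. Since $\prod_j(1+\tau_j)\le e$,
$$L(\hat h)=\mu_k(w\hat\xi)\le e\Big(\hat P(w\hat\xi)+\sum_jR_j\Big).$$
Take expectations and apply Lemma 8(b), noting that $\sum_j\epsilon_j/\tau_j=(\sum_j\sqrt{\epsilon_j})^2$. Under full rendering, $\hat P(w\hat\xi)=0$. ∎

### A.6 Proof of Theorem 4

**Lemma 9 (A filter with unit gain).** *Let $\mathcal F$ be a nonempty finite set of pairs $(g,U)$, with $g\in\{0,1\}^N$ and $U\subseteq[N]$. There is a map from $y\in[0,1]^N$ to $p\in[0,1]^N$ such that $p_t$ depends only on $y_1,\dots,y_{t-1}$, and*
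$$\sum_{t\in U}(p_t-g_t)^2\le\sum_{t\in U}(y_t-g_t)^2+\tfrac12\ln|\mathcal F|\qquad\text{for all }y\text{ and all }(g,U)\in\mathcal F.$$

*Proof.* Give each pair initial weight one. At time $t$, call a pair active if $t\in U$. Let $p_t$ be the weighted mean of $g_t$ over the active pairs, or zero if there are none. Then multiply each active weight by
$$\exp\big(2(p_t-g_t)^2-2(y_t-g_t)^2\big)=\exp\big(-2\delta^2+4\delta(g_t-p_t)\big),\qquad\delta=y_t-p_t.$$
Under the normalized active weights, $g_t-p_t$ is centered and lies in an interval of length one. By Hoeffding's lemma, the mean multiplier is at most $\exp(-2\delta^2+(4\delta)^2/8)=1$.

The total weight thus never increases, and every final weight is at most $|\mathcal F|$. Taking logarithms proves the claim. ∎

**Step 1: an auxiliary experiment.** Draw $N_j=m_j+1$ assets from each $P_j$. Let $\Gamma=\prod_j[N_j]$, and let $z(t)$ be the scene at position $t\in\Gamma$. Write $f_t=f(z(t))$ and $w_t=w(z(t))$. Draw $n$ independent uniform positions in $\Gamma$.

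Fix a rule that assigns a consistent hypothesis $h_D\in H$ to each list $D$ of labeled scenes. Let $D_t$ list the labeled scenes of those draws whose positions are at most $t$ in every coordinate. Put $p^{(0)}_t=h_{D_t}(z(t))$.

For $j=1,\dots,k$, obtain $p^{(j)}$ by applying Lemma 9 to $p^{(j-1)}$ along every $j$-line of $\Gamma$. On each line, $\mathcal F$ consists of all pairs formed by a pattern of $H$ and the trace of a superlevel set from $\mathcal W$. Thus
$$\ln|\mathcal F|\le\Psi_j:=\psi_{d_j}(N_j)+\psi_{r_j}(N_j).$$
Define
$$\mathcal R_j=\frac1{|\Gamma|}\,E\sum_{t\in\Gamma}w_t\big(p_t^{(j)}-f_t\big)^2.$$

**Step 2: the errors add.** On a $j$-line $\ell$, apply Lemma 9 with the pattern of $f$ and $U=\{t\in\ell:w_t>\theta\}$. Integrating over $0\le\theta<\max_\ell w$ gives
$$\sum_{t\in\ell}w_t(p^{(j)}_t-f_t)^2\le\sum_{t\in\ell}w_t(p_t^{(j-1)}-f_t)^2+\tfrac12\Psi_j\max_\ell w.$$
There are $|\Gamma|/N_j$ such lines, and $E\max_\ell w\le B_j$. Therefore
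$$\mathcal R_k\le\mathcal R_0+\sum_j\frac{B_j\Psi_j}{2N_j}.\tag{7}$$

**Step 3: the initial error.** Fix $t$. The length $n_t$ of $D_t$ is binomial with parameters $n$ and $\pi_t=\prod_jt_j/N_j$, and it is independent of the assets. Given $n_t$, the list consists of uniform renders from the libraries formed by the first $t_j$ assets of each factor.

Permuting these assets shows that $(D_t,z(u))$ has the same law for all $u\le t$. Hence $E\,w_t(p^{(0)}_t-f_t)^2$ equals the expected weighted error of $h_{D_t}$ averaged over this smaller grid.

Apply Lemma 8(b) with $J=[k]$, for which the bound does not involve the library sizes. Since $E[(n+1)/(n_t+1)]\le1/\pi_t$, Jensen's inequality gives
$$E\,w_t(p^{(0)}_t-f_t)^2\le\Delta_{[k]}\,\pi_t^{-1/k}.$$
We have $N^{-1}\sum_{i\le N}(N/i)^{1/k}\le k/(k-1)$ and $(k/(k-1))^k\le4$. Averaging over $t$ therefore gives $\mathcal R_0\le4\Delta_{[k]}$. Under full rendering, we instead take $p_t^{(0)}=f_t$, so that $\mathcal R_0=0$.

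**Step 4: the learner.** Each filter uses only earlier entries of its line. By induction, $p^{(k)}_t$ depends only on the assets and on the labeled draws whose positions are strictly below $t$ in every coordinate.

Given a test scene $z$, the learner draws $t$ uniformly from $\Gamma$ and inserts $z_j$ at position $t_j$ of library $j$. It keeps each of its $n$ renders independently with probability $\prod_jm_j/N_j$. The retained renders have the law of those auxiliary draws that share no coordinate with $t$. The learner can therefore compute $p^{(k)}_t$, and it rounds this value at $1/2$.

If $z$ had law $P$, this would reproduce the auxiliary experiment with an independent uniform $t$. Changing the law of $z$ to $Q$ introduces the factor $w_t$. Rounding errs only if $(p_t^{(k)}-f_t)^2\ge1/4$. Thus $EL(\hat h)\le4\mathcal R_k$, and (7) completes the proof. ∎

### A.7 Proof of Theorem 5

In both constructions, $H$ consists of all labelings that are constant on certain disjoint groups of scenes and zero elsewhere. We draw $f$ uniformly from $H$. On a group that contains no labeled scene, every learner errs with probability $1/2$.

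**(i)** Choose positive integers $v_j\le d$ with $V/2\le\prod_jv_j\le V$. This is possible because increasing one $v_j$ by one at most doubles the product. Put
$$\delta=\tfrac13\min\{1,(V/n)^{1/k}\},\qquad\epsilon=\min\{1,\ B\delta/3,\ V/(8s)\}.$$
Let $Z_j=\{0,\dots,v_j\}$, and let $P_j$ give each nonzero value mass $\delta/v_j$. Let $R$ be the set of scenes with no zero coordinate. Each scene of $R$ is a group, so the dimension constraints hold.

Set $Q=\epsilon P(\cdot\mid R)+(1-\epsilon)P(\cdot\mid R^c)$. Then $w\le9/8+\epsilon\delta^{-k}1_R$, and so $B_j\le9/8+\epsilon/\delta\le B$.

Each rendered scene has marginal law $P$. A given scene of $R$ is therefore rendered with probability at most $2n\delta^k/V\le2/9$. It occurs in the real sample with probability at most $2s\epsilon/V\le1/4$. It is thus unlabeled with probability at least $1/2$. The expected error is at least $\epsilon/4$, which gives the claim.

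**(ii)** Let each of the first $\ell$ factors have $d$ rare values and $d$ common values. Let the other factors have one value. Put
$$\epsilon=\min\{1/2,\ \ell Bd/(4m),\ V/(16s)\}.$$
For $j\le\ell$, give the rare values total mass $\epsilon/\ell$ under $Q_j$ and $\epsilon/(\ell B)$ under $P_j$. Both measures are uniform within each of the two kinds. For $Q=\bigotimes_jQ_j$ we have $B_j=\sup Q_j/P_j\le B$.

Let $R$ be the set of scenes with exactly one rare value. These scenes have equal $Q$-mass, and $\epsilon/2\le Q(R)\le\epsilon$. Every line meets $R$ in at most $d$ points.

For each rare value, split the $d^{\ell-1}$ scenes of $R$ that contain it into $\lfloor V/(\ell d)\rfloor$ groups whose sizes differ by at most one. There are between $V/2$ and $V$ groups in total, each of mass at most $4\epsilon/V$.

The rare value of a given group occurs in its library with probability at most $m\epsilon/(\ell Bd)\le1/4$. The real sample meets the group with probability at most $1/4$. The expected error is therefore at least $Q(R)/4\ge\epsilon/8$. ∎

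### A.8 Proof of Theorem 6

Let $Z_j=[N]$ with $N=2km$, and put
$$\delta=\frac{4\ln k}k,\qquad q=\frac{\ln m}{m\delta^2},\qquad\lambda=\frac d{1000\ln m},\qquad K=m^{10}.$$
The assumptions give $\delta\le1/6$, $1/m\le q\le1/2$, $4k^2\le m$, $N\le m^2$ and $\lambda\ge k^3\ln m$. They also give
$$\frac1m\le\lambda q=\frac{k^2d}{16000\,m\ln^2k}\le1.\tag{8}$$

**Step 1: a codebook.** Draw sets $G_1,\dots,G_K\subseteq[N]$, including each element independently with probability $q$. Let $A_j$ be the set of values in library $j$. Put $q_j(a)=q(1-\delta)$ for $a\in A_j$, and $q_j(a)=q$ otherwise.

Let $\Lambda_j(G)$ be the likelihood ratio of the inclusion probabilities $q_j(\cdot)$ against $q$. Given the libraries, it has mean one and second moment at most $(1+2q\delta^2)^m\le m^2$. Define
$$\phi_j(a)=\frac1K\sum_i\Lambda_j(G_i)\,1[a\in G_i],$$
which has mean $q_j(a)$. Call the libraries *good* if, for all $j$, $a$ and $i$,
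$$|\phi_j(a)-q_j(a)|\le\frac{q_j(a)}k,\qquad\frac1K\sum_{i'}\Lambda_j(G_{i'})\le2,\qquad|G_i\cap A_j|\le2mq.$$
By Chebyshev's inequality, each condition of the first kind fails with probability at most $4k^2m^2/(Kq^2)\le m^{-5}$. Each of the second kind fails with probability at most $m^{-8}$. By Chernoff's bound, each of the third kind fails with probability at most $e^{-mq/3}\le m^{-12}$.

The total failure probability is at most $2/m$. We fix a codebook for which the libraries are good with probability at least $1-2/m$.

**Step 2: the class.** Let $H$ consist of the indicators of all sets with the following property. On every line, the set is a union of at most $30\lambda$ codewords, with at most $d/1000$ points removed. This class contains $0$ and does not depend on the libraries. On any $d$ points of a line, its number of patterns is at most
$$(K+1)^{30\lambda}(1000e)^{d/1000}\le e^{0.33d+0.008d}<2^d.$$
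Hence its line dimensions are less than $d$.

**Step 3: a random union of boxes.** Fix good libraries. For each $(i_1,\dots,i_k)\in[K]^k$, take an independent Poisson number of copies of the box $\prod_jG_{i_j}$, with mean
$$\lambda q^{-(k-1)}\prod_j\frac{\Lambda_j(G_{i_j})}K.$$
Let $S$ be the union of these boxes with all grid points removed.

Consider the $j$-line through $z_{-j}$. The number of boxes whose projection contains $z_{-j}$ is Poisson, with mean at most
$$2\lambda q^{-(k-1)}\prod_{i\ne j}\phi_i(z_i)\le2e\lambda.$$
If the line meets the grid, then $z_i\in A_i$ for all $i\ne j$. The mean is then at most $2e\lambda(1-\delta)^{k-1}\le2e\lambda/k^2$.

A Poisson variable $X$ satisfies $\Pr(X\ge x)\le2^{-x}$ for $x\ge2eEX$. There are at most $m^{2k}$ lines, and $2^{-30\lambda/k^2}\le m^{-20k}$. With probability at least $1-m^{-18k}$, therefore, every line meets at most $30\lambda$ boxes, and every line through the grid meets at most $30\lambda/k^2$ boxes.

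On this event, the number of points removed from any line is at most
$$\frac{30\lambda}{k^2}\cdot2mq=\frac{60\lambda\ln m}{16\ln^2k}\le\frac d{1000}.$$
Thus $1_S\in H$.

**Step 4: the error.** At least half of all scenes have no coordinate in a library. For such a scene $z$, the number of boxes containing it is Poisson, with mean
$$\lambda q^{-(k-1)}\prod_j\phi_j(z_j)\ge\lambda q(1-1/k)^k\ge\lambda q/4.$$
By (8), $z$ belongs to $S$ with probability at least $\lambda q/8$. Hence $E\,P(S)\ge\lambda q/16$.

The event $1_S\notin H$ has probability at most $m^{-18k}\le\lambda q/32$. Some realization therefore satisfies both $1_S\in H$ and $P(S)\ge\lambda q/32$. It vanishes on the grid, and (8) gives the stated error. ∎
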